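# Sharp bounds on the reward loss in partially observable Markov decision processes with imprecise parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

In a partially observable Markov decision process with imprecise parameters (POMDPIP), the agent may use a different admissible model for each Bayes update. Itoh and Nakamura bounded the reward loss of the resulting *quasi-optimal* policies by a quantity that can be cubic in the horizon $N=1/(1-\gamma)$, and left tighter bounds open. We determine the worst-case loss, including its leading constant. First, for rewards in $[0,1]$ the loss is at most $cN^2$, where $c=\max\{1,2\gamma\}w_T+2\gamma(1+w_T)w_O$ and $w_T,w_O$ are the total widths of the transition and observation rows. Second, the worst-case loss is at least $cN^2/(1+cN)$, so the leading constant is optimal for every discount factor. Third, the total variation bounds known for a single misspecified model fail here: a quasi-optimal policy can lose all the reward while the admissible models are arbitrarily close to each other. Last, we give a second bound, tight up to absolute constants, in terms of the drift of the agent's beliefs.

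*Keywords:* POMDP; Probability interval; Second-order beliefs; Reward loss; E-admissibility

## 1. Introduction

An agent in a partially observable Markov decision process (POMDP) acts on a belief that it updates by Bayes' rule. When the probabilities in that rule are imprecise, the agent has some freedom in how it updates. Consider a version of the tiger problem [8] in which the agent hears poorly. Wherever the tiger is, each of two sounds has a probability in $[0.49,0.51]$. One admissible model makes the first sound evidence for the left door, and another does the same for the second sound. An agent that chooses its model after hearing the sound can therefore raise its belief in the left door from $0.5$ to about $0.88$ in fifty steps, whatever it hears. No single model produces this behavior.

Itoh and Nakamura [6] allowed this freedom in their *POMDPs with imprecise parameters* (POMDPIPs), because it lets a planner reuse a small set of beliefs. They called the resulting policies *quasi-optimal*. Their Theorem 1, whose proof builds on McAllester and Singh [15], bounds the reward loss of such a policy by

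$$
\frac{((1-\gamma)|S|\epsilon^T_{\max}+16\gamma d)R_{\max}+(1+15\gamma)\gamma d\,(\hat V^{\hat\mu^*}_{\max}+\hat V^{\mu^*}_{\max})}{(1-\gamma)^2}. \tag{1}
$$

Here $\epsilon^T_{\max}$ and $\epsilon^O_{\max}$ are the largest widths of single parameters, $R_{\max}=\max|R|$, and

$$d=|S|\epsilon^T_{\max}+|\Theta|\epsilon^O_{\max}+2|S||\Theta|\epsilon^T_{\max}\epsilon^O_{\max}.$$

The two $\hat V_{\max}$ terms are largest absolute estimated values. They can equal $R_{\max}/(1-\gamma)$, so (1) is in general cubic in the horizon. The authors asked for tighter bounds. They also asked for a comparison with E-admissible policies [12], which use a single belief about the model at each history.

We address both questions. Theorem 1 gives a quadratic bound under the hypotheses of [6], and Theorem 2 shows that its leading constant is optimal for every $\gamma$. Corollary 1 shows that quasi-optimal policies can be worse than E-admissible ones by an unbounded factor. Theorems 3 and 4 determine how the loss depends on the systematic drift seen in the example above.

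We know of no earlier improvement of (1) that covers all quasi-optimal policies. Much more is known when the agent uses one misspecified model. For fully observable processes, the simulation lemma [10] gives a quadratic bound, and Mastin and Jaillet [14] and Lobel and Parr [13] gave tight versions in total variation. For POMDPs, perturbation bounds were given by Ross et al. [17] and by Demirci, Kara and Yüksel [3], who also treat an agent that filters with the wrong model. Corollary 1 shows that no dimension-free total variation bound of this kind extends to quasi-optimal policies.

Bounds for approximate information states [18] require accurate predictions at every history, which drifting beliefs need not provide. Other studies of imprecise POMDPs analyze a particular value iteration algorithm [16], the tolerance of a fixed policy [11], or robust planning [2].

Section 2 fixes the definitions, Section 3 states the results, and Section 4 lists what remains open. The proofs are in the appendices.

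## 2. POMDPIPs

### 2.1. Definition

We use the setting of [6]. The sets $S$, $A$ and $\Theta$ of states, actions and observations are finite. The initial distribution is $p_0$, the reward is $R(s,a,s')$, and the discount factor is $\gamma\in[0,1)$. Put

$$N:=\frac1{1-\gamma},\qquad \Delta:=\max R-\min R,\qquad \mathrm{TV}(P,Q):=\tfrac12\|P-Q\|_1 .$$

Each transition row $T(s,a,\cdot)$ and each observation row $O(s',a,\cdot)$ has a nonempty set of admissible values. This set is given by an interval for each entry (the *interval case*) or by a finite list of distributions (the *point-set case*). Let $\underline T,\overline T,\underline O,\overline O$ be the entrywise lower and upper bounds. Let $M$ be the set of models $(T,O)$ whose rows are all admissible.

A *second-order belief* is a probability measure $\nu$ on $M$. It enters the process through its *kernel*

$$K(s,a,s',o):=\int T(s,a,s')\,O(s',a,o)\,\mathrm d\nu(T,O).$$

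We do not assume that $T$ and $O$ are independent under $\nu$. Every kernel satisfies

$$\underline T(s,a,s')\,\underline O(s',a,o)\le K(s,a,s',o)\le \overline T(s,a,s')\,\overline O(s',a,o). \tag{2}$$

### 2.2. Truly optimal and quasi-optimal policies

A history $h$ is a finite sequence of actions and observations, and $hao$ is its extension by $a$ and $o$. A policy $\mu$ maps histories to actions.

After $h$, the true process follows the kernel $K_h$ of an unknown *correct* second-order belief. Let $\alpha^\mu_h(s)$ be the true expected discounted return from history $h$ and state $s$. With $a=\mu(h)$,

$$\alpha^\mu_h(s)=\sum_{s',o}K_h(s,a,s',o)\big[R(s,a,s')+\gamma\alpha^\mu_{hao}(s')\big]. \tag{3}$$

A *truly optimal* policy $\mu^*$ maximizes $V^\mu:=\sum_s p_0(s)\alpha^\mu_\emptyset(s)$.

The agent chooses arbitrary second-order beliefs of two kinds. For each $h$ it chooses one for prediction, with kernel $\hat K_h$. For each $(h,a,o)$ it chooses one for updating, with kernel $U_{h,a,o}$. Its beliefs in the states are $\hat b_\emptyset=p_0$ and

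$$\hat b_{hao}(s')\ \propto\ \sum_s \hat b_h(s)\,U_{h,a,o}(s,a,s',o). \tag{4}$$

If the right side vanishes identically, $\hat b_{hao}$ is arbitrary. The agent's estimates are

$$
\hat\rho(h,a):=\sum_{s,s',o}\hat b_h(s)\hat K_h(s,a,s',o)R(s,a,s'),\qquad
\hat P(o|h,a):=\sum_{s,s'}\hat b_h(s)\hat K_h(s,a,s',o),
$$

$$\hat V^\mu(h)=\hat\rho(h,a)+\gamma\sum_o\hat P(o|h,a)\hat V^\mu(hao),\qquad a=\mu(h). \tag{5}$$

A *quasi-optimal* policy $\hat\mu^*$ maximizes $\hat V^\mu(h)$ at every $h$. Its *reward loss* is

$$\mathcal L:=V^{\mu^*}-V^{\hat\mu^*}.$$

We call the policy a *single-belief* policy if $U_{h,a,o}=\hat K_h$ for all $h,a,o$. These are the E-admissible policies discussed in [6].

## 3. Theoretical analyses

### 3.1. An upper bound on the reward loss

Define the *total widths*

$$
w_T:=\max_{s,a}\sum_{s'}(\overline T-\underline T)(s,a,s'),\qquad
w_O:=\max_{s',a}\sum_{o}(\overline O-\underline O)(s',a,o),
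$$

and put $w:=w_T+w_O+w_Tw_O$. Let $\Lambda$ be the length of any interval that contains all the numbers $\alpha^\mu_h(s)$. One can always take $\Lambda=\Delta N$.

**Theorem 1.** *Every quasi-optimal policy of every POMDPIP satisfies*

$$\mathcal L\le N\big[\,2\gamma\Lambda w+(\Delta-\gamma\Lambda)^+w_T\big]. \tag{6}$$

*In particular, $\mathcal L\le c\,\Delta N^2$, where*

$$c=c(\gamma,w_T,w_O):=\max\{1,2\gamma\}\,w_T+2\gamma(1+w_T)\,w_O. \tag{7}$$

**Proof.** See Appendix A. □

We add three notes.

First, $w\le d$ and $\Delta\le2R_{\max}$. For $\gamma\ge1/2$ we therefore have

$$\mathcal L\le \frac{4\gamma dR_{\max}}{(1-\gamma)^2}.$$

This is at most a quarter of (1) even if the $\hat V_{\max}$ terms are deleted. When those terms equal $R_{\max}N$, the improvement is by a factor of at least $4+(1+15\gamma)N/2$, which exceeds $150$ at $\gamma=0.95$.

Second, the proof in [6, Appendix C] yields two copies of the $R_{\max}$ term, while the printed statement (1) has one. The second copy is needed for small $\gamma$. To see this, take $\gamma=0$, two next states paying $\pm1$, and two actions with success probabilities in $[\frac12,\frac12+\epsilon]$ and $[\frac12-\epsilon,\frac12]$. An agent that uses $\frac12$ for both can lose $4\epsilon$, whereas (1) equals $2\epsilon$. Theorem 1 implies the corrected form of (1) for every $\gamma$.

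Third, a valid $\Lambda$ can be computed without solving a POMDP. Treat the state as observed, and compute the largest and smallest values over all states, actions and admissible transition rows, as for bounded-parameter MDPs [5]. If a unit reward is paid only once, on reaching a goal, we may take $\Lambda=1$. Then (6) is linear in the horizon.

### 3.2. Optimality of the constant

Let $L^*(\gamma,u,v)$ be the supremum of $\mathcal L$ over all POMDPIPs with rewards in $[0,1]$, $w_T\le u$ and $w_O\le v$, all correct second-order beliefs, and all quasi-optimal policies.

**Theorem 2.** *Let $0\le\gamma<1$, $0<u\le1$, $0\le v\le1$ and $c=c(\gamma,u,v)$. In both the interval case and the point-set case,*

$$\frac{cN^2}{1+cN}\ \le\ L^*(\gamma,u,v)\ \le\ \min\{cN^2,\;N\}.$$

**Proof.** See Appendix B. □

The two sides never differ by more than a factor of two, and their ratio tends to one as $cN\to0$. Thus the first-order coefficients of both $w_T$ and $w_O$ in (7) are optimal, including the change of form at $\gamma=1/2$.

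The dependence on the parameters of [6] is also asymptotically sharp. For every $k\ge1$, the examples in Appendix B include ones with $|S|=k+5$ and $|\Theta|=k+1$ whose loss is

$$(1-o(1))\;2\gamma\big[(|S|-5)\epsilon^T_{\max}+(|\Theta|-1)\epsilon^O_{\max}\big]N^2$$

as the imprecision tends to zero. For $\gamma\ge1/2$, Theorem 1 gives the same expression to first order, with $|S|$ and $|\Theta|$ in place of $|S|-5$ and $|\Theta|-1$.

### 3.3. Multiple beliefs versus a single belief

Let $\delta_T$ be the largest total variation distance between two admissible values of one transition row. Define $\delta_O$ likewise. For single-belief policies, the usual simulation argument gives

$$\mathcal L\le2\Delta(\delta_T+\gamma\delta_O)N^2\le\Delta(w_T+\gamma w_O)N^2. \tag{8}$$

Appendix A includes the derivation for completeness. Comparing (8) with Theorem 2, multiple beliefs raise the worst-case coefficient of $w_O$ by a factor of at least $2$, and that of $w_T$ by a factor of at least $\max\{1,2\gamma\}$. On a particular POMDPIP the gap can be much larger.

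**Corollary 1.** *Let $1/2<\gamma<1$ and $k\ge1$. There is a POMDPIP with rewards in $[0,1]$, precise observation probabilities and $\delta_T<1/k$, together with a true model, for which*

- *the truly optimal value is $N$;*
- *every single-belief policy has value at least $N-2N^2/k$;*
- *some quasi-optimal policy has value $0$.*

**Proof.** See Appendix B. □

### 3.4. A bound in terms of drift

Under a single model, the average of the next beliefs equals the predicted distribution of the next state. We measure the failure of this identity by the *drift*

$$
\kappa:=\sup_{h,a}\ \mathrm{TV}\Big(\sum_o\hat P(o|h,a)\,\hat b_{hao},\ \hat p_{h,a}\Big),\qquad
\hat p_{h,a}(s'):=\sum_{s,o}\hat b_h(s)\hat K_h(s,a,s',o).
$$

When the algorithm of [6] terminates, $\kappa$ is a finite maximum that can be computed from its output. Define also the *Hellinger widths*

$$
\eta_T:=\max_{s,a}\Big\|\sqrt{\overline T(s,a,\cdot)}-\sqrt{\underline T(s,a,\cdot)}\Big\|_2,\qquad
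\eta_O:=\max_{s',a}\Big\|\sqrt{\overline O(s',a,\cdot)}-\sqrt{\underline O(s',a,\cdot)}\Big\|_2,
$$

and put $\eta:=\eta_T+\eta_O+\eta_T\eta_O$. For fixed $S$ and $\Theta$, with the imprecise probabilities bounded away from zero, $\eta$ has the same order as $w$.

**Theorem 3.** *Every quasi-optimal policy of every POMDPIP satisfies $\kappa\le\sqrt2\,\eta$ and*

$$\mathcal L\le\Delta\big(12\,\eta N^{3/2}+2\gamma\kappa N^2\big).$$

**Proof.** See Appendix C. □

**Theorem 4.** *Let $1/2\le\gamma<1$, $0<\eta_0\le1$ and $0\le\kappa_0\le\sqrt2\,\eta_0$. There is a POMDPIP with $|S|=|A|=|\Theta|=2$, precise transitions, rewards in $\{0,1\}$ and $\eta\le\eta_0$, together with a true model and a quasi-optimal policy of drift at most $\kappa_0$, such that*

$$\mathcal L\ge\tfrac1{45}\min\{N,\ \eta_0N^{3/2}+\kappa_0N^2\}.$$

**Proof.** See Appendix D. □

For a single model, the exponent $3/2$ is familiar from variance arguments [1] and from Hellinger subadditivity [4,7]. Theorem 3 shows that it survives arbitrary inconsistency between the updates, as long as the drift is $O(\eta/\sqrt N)$.

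Without that condition it fails already with two states. For $\eta_0=\kappa_0=1/N$, the second example in Appendix D has a quasi-optimal policy that loses at least $N/17$. On the same POMDPIP, every quasi-optimal policy with zero drift, and hence every single-belief policy, loses at most $12\sqrt N$.

## 4. Conclusion

We determined the worst-case reward loss of quasi-optimal policies exactly to first order in the total widths, and within a factor of two for all widths in the range of Theorem 2. We also showed that multiple beliefs can cost a factor that grows with the number of observations or with the horizon.

Some questions remain. First, we have not determined $L^*$ exactly when $cN$ is of constant order, or the exact leading constant for each fixed $|S|$ and $|\Theta|$. Second, the absolute constants in Theorems 3 and 4 do not match. Last, Theorem 3 suggests merging beliefs under a constraint on the drift. We do not know how much this would enlarge the belief sets in practice.

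## Appendix A. Proof of Theorem 1

The proof in [6] tracks the distance between the correct belief and the agent's belief. That distance grows with time, which costs a factor of $N$. We instead average the true conditional values $\alpha^\mu_h$ under the agent's belief. Lemmas 1 and 2 are elementary. Lemma 3 is the main step: it charges the prediction error and the update error together to one copy of the total width. Lemma 4 sums these errors as in the simulation lemma [10].

**Lemma 1.** *For all $s$ and $a$, the lengths of the intervals in (2), summed over $(s',o)$, total at most $w$.*

**Proof.** Write $\overline T\,\overline O-\underline T\,\underline O=(\overline T-\underline T)\overline O+\underline T(\overline O-\underline O)$. Admissible rows exist, so $\sum_{s'}\underline T\le1$ and $\sum_o\overline O\le1+w_O$. The total is at most $w_T(1+w_O)+w_O$. □

**Lemma 2.** *If $x,y,z$ lie in an interval of length $\ell$, then for all real $X_0,X_1,X_2$,*

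$$|(y-x)(X_1-X_0)+(z-x)(X_2-X_1)|\le\ell\max_{i,j}|X_i-X_j|.$$

**Proof.** The coefficients of $y,z,x$ are $X_1-X_0$, $X_2-X_1$ and $X_0-X_2$. They sum to zero, so we may assume $|x|,|y|,|z|\le\ell/2$. Their absolute values sum to $2\max_{i,j}|X_i-X_j|$. □

Fix $h$ and $a$, and suppress them from the notation. Write $b=\hat b_h$ and

$$U(s,s',o):=U_{h,a,o}(s,a,s',o),\qquad \langle K,\phi\rangle:=\sum_{s,s',o}b(s)K(s,s',o)\phi(s,s',o).$$

The array $U$ takes each of its $o$-slices from a different kernel. It need not sum to one, but it satisfies (2). For a function $f(s',o)$, put $\bar f(o):=\sum_{s'}\hat b_{hao}(s')f(s',o)$ and

$$e(f):=\langle\hat K,R+\gamma\bar f\rangle-\langle K,R+\gamma f\rangle .$$

**Lemma 3.** *If the values of $f$ lie in an interval of length $\Lambda$, then*

$$|e(f)|\le\gamma\Lambda w+\tfrac12(\Delta-\gamma\Lambda)^+w_T.$$

**Proof.** Adding constants to $R$ and $f$ does not change $e(f)$. So assume $R\in[0,\Delta]$ and $f\in[0,\Lambda]$.

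By (4), for every $o$,

$$\sum_{s,s'}b(s)U(s,s',o)\big(f(s',o)-\bar f(o)\big)=0.$$

This also holds when the right side of (4) vanishes. Hence $\langle U,f-\bar f\rangle=0$, and

$$e(f)=\langle\hat K-K,\ R+\gamma\bar f\rangle+\gamma\langle U-K,\ f-\bar f\rangle. \tag{A.1}$$

Let $G=\gamma\Lambda$, $R_1=\min\{R,G\}$ and $R_2=R-R_1$. The function $R_2$ does not depend on $o$ and takes values in $[0,(\Delta-G)^+]$. For each $s$, the $s'$-marginals of $\hat K$ and $K$ are distributions between $\underline T$ and $\overline T$, so their total variation distance is at most $w_T/2$. Therefore

$$|\langle\hat K-K,R_2\rangle|\le\tfrac12(\Delta-G)^+w_T.$$

Now put $X_0=G$, $X_1=R_1+\gamma\bar f$ and $X_2=R_1+\gamma f$. Since $\langle\hat K-K,1\rangle=0$, the rest of (A.1) equals

$$\langle\hat K-K,\ X_1-X_0\rangle+\langle U-K,\ X_2-X_1\rangle .$$

Both $X_1$ and $X_2$ lie in $[0,2G]$, and $|X_1-X_2|\le G$. So all three pairwise distances are at most $G$. Apply Lemma 2 at each $(s,s',o)$ with $(x,y,z)=(K,\hat K,U)$. By Lemma 1, the absolute value of the last display is at most $Gw$. □

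**Lemma 4.** *Suppose that $|e(f)|\le\bar e$ for all $h$, $a$ and all $f$ with values in an interval of length $\Lambda$. Then $\mathcal L\le2N\bar e$.*

**Proof.** Fix $\mu$, and let $Z(h):=\hat V^\mu(h)-\sum_s\hat b_h(s)\alpha^\mu_h(s)$. Take $a=\mu(h)$ and $f(s',o)=\alpha^\mu_{hao}(s')$. Equations (3) and (5) give

$$Z(h)=e(f)+\gamma\sum_o\hat P(o|h,a)Z(hao).$$

Since $Z$ is bounded, $\sup|Z|\le N\bar e$. In particular $|\hat V^\mu(\emptyset)-V^\mu|\le N\bar e$ for every $\mu$. Thus

$$V^{\mu^*}\le\hat V^{\mu^*}(\emptyset)+N\bar e\le\hat V^{\hat\mu^*}(\emptyset)+N\bar e\le V^{\hat\mu^*}+2N\bar e.\qquad\square$$

Lemmas 3 and 4 give (6). For $\Lambda=\Delta N$ we have $\Delta-\gamma\Lambda=(1-2\gamma)\Delta N$. Since $2\gamma w+(1-2\gamma)^+w_T=c$, Theorem 1 follows. □

To obtain (8), note that $U=\hat K$ gives $e(f)=\langle\hat K-K,R+\gamma f\rangle$. Any kernel factors as $T'(s,s')O'_s(s',o)$, where $T'(s,\cdot)$ and $O'_s(s',\cdot)$ are averages of admissible rows. Replacing one factor at a time gives $|e(f)|\le(\Delta+\gamma\Lambda)\delta_T+\gamma\Lambda\delta_O$. Now apply Lemma 4 with $\Lambda=\Delta N$, and use $\delta_T\le w_T/2$ and $\delta_O\le w_O/2$.

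## Appendix B. Proofs of Theorem 2 and Corollary 1

We construct a problem with a good branch and a bad branch. As in the tight example of [13], probability leaks slowly into absorbing states. Here the leak is spread over $k$ rare observations, and the agent explains each one with a different model. This makes it too pessimistic about the good branch and too optimistic about the bad one.

Fix an integer $k\ge1$ and numbers $\epsilon>0$, $\zeta\ge0$, $p\ge0$ and $r\in[0,1]$, with $p+k\epsilon<1$ and $k\zeta<1$. Let

$$S=\{s_0,x_1,x_2,y_1,y_2,z_1,\dots,z_k,g_0,g_1\},\quad A=\{a_1,a_2\},\quad\Theta=\{o_0,o_1,\dots,o_k,o_*\}.$$

The initial state is $s_0$. Below, $i$ ranges over $1,\dots,k$ and $j$ over $1,2$.

*Transitions.* All states except $s_0,x_1,x_2$ are absorbing. The rows of *branch $j$* are those of $x_j$ under either action and that of $s_0$ under $a_j$. They assign

- probability exactly $1-p-k\epsilon$ to $x_j$;
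- a probability in $[0,\epsilon]$ to each of $z_1,\dots,z_k,y_j$;
- a probability in $[0,p]$ to each of $g_0,g_1$;
- probability zero to all other states.

*Observations.* State $z_i$ emits $o_i$, and $g_0,g_1$ emit $o_*$. States $s_0,y_1,y_2$ emit a uniform observation. State $x_j$ emits each $o_i$ with a probability in $[0,\zeta]$, emits $o_0$ with a probability in $[1-k\zeta,\,1-(k-1)\zeta]$, and never emits $o_*$. Thus

$$w_T=2p+(k+1)\epsilon,\qquad w_O=(k+1)\zeta .$$

*Rewards.* Every transition into $g_0$ pays $0$ and every transition into $g_1$ pays $1$, including the self-loops. The other rewards depend only on the current state and action:

| | $s_0$ | $x_1$ | $x_2$ | $y_1$ | $y_2$ | $z_i$ |
|---|---|---|---|---|---|---|
| $a_1$ | $1$ | $1$ | $r$ | $0$ | $0$ | $1$ |
| $a_2$ | $r$ | $0$ | $0$ | $0$ | $1$ | $0$ |

*The true model.* Each branch sends mass $\epsilon$ to every $z_i$ and none to $y_j$. Branch 1 sends mass $p$ to $g_1$, and branch 2 sends mass $p$ to $g_0$. State $x_j$ emits every $o_i$ with probability $\zeta$.

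*The agent's models.* The prediction model $\hat m$ is the true model, except that branch 1 sends its mass $p$ to $g_0$ and branch 2 sends it to $g_1$. The agent also uses $\hat m$ to update after $o_0$ and $o_*$. After $o_i$, it uses $\hat m$ with two changes: the transition mass of $z_i$ in branch $j$ is moved to $y_j$, and the emission mass of $o_i$ at $x_j$ is moved to $o_0$.

All these models are admissible. For the point-set case, we list only the finitely many rows used, which does not increase the widths. Put

$$q:=(1-p-k\epsilon)(1-k\zeta),\qquad W:=\frac{1-p}{1-\gamma q}<N .$$

**Lemma 5.** *If $r>2-N/W$, then $V^{\mu^*}=N$ and $V^{\hat\mu^*}\le rW$.*

**Proof.** Always playing $a_1$ earns $1$ at every step of the true process. So $V^{\mu^*}=N$.

On histories of positive true or predicted probability, the agent's beliefs are point masses. In branch $j$, observation $o_0$ has predicted probability $q$ and leads to the belief $x_j$. Observation $o_*$ leads to $g_{j-1}$. Observation $o_i$ leads to $y_j$, which is the only possible source of $o_i$ in the update model. The belief $y_j$ never changes afterwards.

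The estimated optimal values of $y_1$ and $g_0$ are $0$. Those of $y_2$ and $g_1$ are $N$, and at $y_2$ the only optimal action is $a_2$.

In branch 1, the estimated reward is $1-p$ per step until an observation other than $o_0$ occurs. Starting with $a_1$ therefore has estimated value $W$. In branch 2, the estimated reward falls short of $1$ by $(1-r)(1-p)$ per step over the same period. Starting with $a_2$ therefore has estimated value $N-(1-r)W$. By hypothesis this exceeds $W$, so $\hat\mu^*$ starts with $a_2$.

In the true process, the first $t$ observations all equal $o_0$ with probability $q^t$. In that case the next expected reward is at most $r(1-p)$. If the first other observation is $o_*$, the state is $g_0$ and nothing more is earned. If it is some $o_i$, the agent plays $a_2$ forever while the true state stays in $\{x_2,z_1,\dots,z_k,g_0\}$, and again nothing more is earned. Hence $V^{\hat\mu^*}\le rW$. □

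**Proof of Theorem 2.** The upper bound follows from Theorem 1 and from $\mathcal L\le N$.

For the lower bound, let $r$ decrease to $(2-N/W)^+$ in Lemma 5. The guaranteed loss tends to $\min\{N,2(N-W)\}$. With $B:=2\gamma(1-q)+2(1-\gamma)p$, we have

$$\frac{2(N-W)}N=\frac{B}{1-\gamma+\gamma(1-q)}\ge\frac B{1-\gamma+B/2}. \tag{B.1}$$

The claimed lower bound, divided by $N$, is $c/(1-\gamma+c)<1$. Taking reciprocals, it suffices to show that a limiting value of $B$ satisfies

$$(1-\gamma)\Big(\frac1B-\frac1c\Big)\le\frac12. \tag{B.2}$$

We take $\zeta=v/(k+1)$ and let $k\to\infty$.

First, suppose $\gamma\ge1/2$. Take $p=0$ and $\epsilon=u/(k+1)$. Then $w=u+v+uv$ and $c=2\gamma w$. In the limit, $q=(1-u)(1-v)\le1/(1+w)$, so $B\ge2\gamma w/(1+w)$. Hence $1/B-1/c\le1/(2\gamma)$, which gives (B.2).

Second, suppose $\gamma<1/2$. Take $\epsilon=u/(k+1)^2$ and $p=(u-(k+1)\epsilon)/2$. In the limit, $p=u/2$ and $q=(1-u/2)(1-v)$. With $\beta=2\gamma v$,

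$$B=u+\beta-\tfrac12u\beta,\qquad c=u+\beta+u\beta .$$

So $c-B=\frac32u\beta$, and

$$Bc=(u+\beta)^2+\tfrac12u\beta(u+\beta-u\beta)\ge4u\beta .$$

Hence $1/B-1/c\le3/8$, which gives (B.2). □

When $p=0$, we may delete $g_0$, $g_1$ and $o_*$. As $\epsilon,\zeta\to0$, the equality in (B.1) then gives a loss of $(1-o(1))\,2\gamma k(\epsilon+\zeta)N^2$, as stated in Section 3.2.

**Proof of Corollary 1.** Take $p=\zeta=r=0$ and $(1-\gamma)/\gamma<k\epsilon<1$. Then $W<N/2$, so Lemma 5 gives $V^{\mu^*}=N$ and $V^{\hat\mu^*}=0$.

In an admissible row, the $k+1$ imprecise entries fall short of $\epsilon$ by nonnegative amounts that sum to $\epsilon$. Therefore $\delta_T\le\epsilon<1/k$. The claim about single-belief policies follows from (8). □

## Appendix C. Proof of Theorem 3

We represent the agent's estimates by an actual hidden-state process. Each step of this process uses a kernel close to the true one in Hellinger distance, followed by a correction that acts with probability at most $\kappa$. The construction uses the classical fact that posteriors which average to the prior are generated by some observation channel (see, e.g., [9]).

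For nonnegative vectors, let $D(X,Y):=\|\sqrt X-\sqrt Y\|_2$. By the Cauchy–Schwarz inequality, summing out a coordinate does not increase $D$, and $\mathrm{TV}\le D$ for distributions.

Any two arrays $K,K'$ that satisfy (2) obey

$$D\big(K(s,\cdot,\cdot),K'(s,\cdot,\cdot)\big)\le\eta. \tag{C.1}$$

Indeed,

$$\sqrt{\overline T\,\overline O}-\sqrt{\underline T\,\underline O}=\big(\sqrt{\overline T}-\sqrt{\underline T}\big)\sqrt{\overline O}+\sqrt{\underline T}\big(\sqrt{\overline O}-\sqrt{\underline O}\big),$$

and the rows of $\sqrt{\overline O}$ and $\sqrt{\underline T}$ have Euclidean norms at most $1+\eta_O$ and $1$, respectively.

**Lemma 6.** *Partition the coordinates into blocks. Obtain $Y'$ by rescaling $Y$ on each block to have the same mass as $X$ there, distributing that mass arbitrarily if $Y$ vanishes on the block. Then $D(X,Y')\le\sqrt2\,D(X,Y)$.*

**Proof.** Consider one block, on which $X$ and $Y$ have masses $x,y>0$. Put $\sigma=\sum\sqrt{XY}/\sqrt{xy}\in[0,1]$. The block contributes $2x(1-\sigma)$ to $D(X,Y')^2$. To $D(X,Y)^2$ it contributes

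$$x+y-2\sigma\sqrt{xy}\ge x(1-\sigma^2)\ge x(1-\sigma).$$

If $xy=0$, the first contribution is at most $2x$ and the second is at least $x$. □

The next lemma is a form of Hellinger subadditivity (see [7] and [4, Lemma D.2]). We give a short proof to fix the constant.

**Lemma 7.** *Let $\mathbb P$ and $\mathbb Q$ be laws of a finite sequence of finite-valued variables, with conditional distributions $P_i$ and $Q_i$ given the past. Then*

$$\mathrm{TV}(\mathbb P,\mathbb Q)\le2\Big(E_{\mathbb P}\sum_iD(P_i,Q_i)^2\Big)^{1/2}.$$

**Proof.** Work under $\mathbb P$. Let $\xi_i=\sqrt{Q_i/P_i}$ at the realized outcome, and let $D_i=D(P_i,Q_i)$. Given the past, $E(1-\xi_i)=D_i^2/2$ and $E(1-\xi_i)^2\le D_i^2$.

Let $\psi(x)=((1-x)^+)^2$. For $0\le x\le1$,

$$E\psi(x\xi_i)\le E\big[(1-x)+x(1-\xi_i)\big]^2\le\psi(x)+xD_i^2 .$$

For $x>1$, we have $E\psi(x\xi_i)\le E(1-\xi_i)^2\le D_i^2$. By induction, $\Xi=\prod_i\xi_i$ satisfies $E\psi(\Xi)\le E\sum_iD_i^2$. Finally,

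$$\mathrm{TV}(\mathbb P,\mathbb Q)=E(1-\Xi^2)^+\le2E(1-\Xi)^+\le2\sqrt{E\psi(\Xi)}.\qquad\square$$

Fix $h$ and $a$ as in Appendix A. Put $\hat T(s,s'):=\sum_o\hat K(s,s',o)$ and $J(s',o):=\hat P(o|h,a)\hat b_{hao}(s')$.

**Lemma 8.** *We have $\kappa\le\sqrt2\,\eta$. Moreover, there are distributions $\tilde K(s,\cdot,\cdot)$ with $s'$-marginals $\hat T(s,\cdot)$ such that $J':=\sum_sb(s)\tilde K(s,\cdot,\cdot)$ satisfies $\mathrm{TV}(J',J)\le\kappa$, and*

$$\sum_sb(s)\,D\big(\tilde K(s,\cdot,\cdot),K(s,\cdot,\cdot)\big)^2\le9\eta^2 .$$

**Proof.** Let $F=\sum_sb(s)\hat K(s,\cdot,\cdot)$ and $Y=\sum_sb(s)U(s,\cdot,\cdot)$. By (C.1), $D(F,Y)\le\eta$. Rescaling $Y$ to the mass of $F$ for each $o$ gives $J$. So $D(F,J)\le\sqrt2\,\eta$ by Lemma 6.

The $s'$-marginals of $F$ and $J$ are the two distributions compared in the definition of $\kappa$. Since $h$ and $a$ are arbitrary, $\kappa\le\sqrt2\,\eta$.

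Let $\tilde O(s',\cdot)$ and $\hat O(s',\cdot)$ be the conditional laws of $o$ given $s'$ under $J$ and $F$, respectively. Where a conditional law is undefined, use any admissible row. Set $\tilde K=\hat T\tilde O$, so that $J'=\hat p\,\tilde O$. The laws $J'$ and $J$ share the conditional law $\tilde O$, so $\mathrm{TV}(J',J)\le\kappa$.

Also, $J'$ is $J$ rescaled to the mass of $F$ for each $s'$. A second use of Lemma 6 gives $D(F,J')\le2\eta$.

Each row of $\hat O$ is an average of admissible rows, so $\hat T\hat O$ satisfies (2). For the joint laws of $(s,s',o)$, we conclude that

$$D(b\tilde K,bK)\le D(b\hat T\tilde O,\,b\hat T\hat O)+D(b\hat T\hat O,\,bK)\le D(J',F)+\eta\le3\eta.\qquad\square$$

**Proof of Theorem 3.** Scale the rewards to $[0,1]$ and fix a policy $\mu$. For each $(h,a)$, a maximal coupling of $J'$ and $J$ gives a Markov kernel $C_{h,a}$ on $S\times\Theta$. It maps $J'$ to $J$, and it changes a sample from $J'$ with probability at most $\kappa$. Let it be the identity outside the support of $J'$.

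Define a process $\mathbb P$, started from $p_0$, whose step at history $h$ and state $s$ is as follows, with $a=\mu(h)$.

1. Draw $(s',o)$ from $\tilde K(s,\cdot,\cdot)$ and pay $R(s,a,s')$.
2. Apply $C_{h,a}$ to $(s',o)$, and use the result as the next state and observation.

By induction, the state given history $h$ has law $\hat b_h$ under $\mathbb P$. Hence the next observation has law $\hat P(\cdot|h,a)$, and the expected reward is $\hat\rho(h,a)$. So the value of $\mathbb P$ is $\hat V^\mu(\emptyset)$.

Let $\mathbb Q$ be the same process with $K_h$ in place of $\tilde K$. The second part of each step is common to both processes. By Lemmas 7 and 8, their laws up to the reward $R_t$ at time $t$ are within total variation distance $6\eta\sqrt{t+1}$.

Let $\mathcal E$ be the event that no correction changed its input before time $t$. Then $\mathbb P(\mathcal E^c)\le\kappa t$. Each path in $\mathcal E$ has $\mathbb Q$-probability at most its probability in the true process. Therefore

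$$E_{\mathbb P}R_t\le\kappa t+6\eta\sqrt{t+1}+E_{\mathbb Q}[R_t1_{\mathcal E}]\le\kappa t+6\eta\sqrt{t+1}+E_{\rm true}R_t .$$

The same argument applies to $1-R_t$. We have $\sum_t\gamma^tt=\gamma N^2$, and Jensen's inequality gives $\sum_t\gamma^t\sqrt{t+1}\le N^{3/2}$. Thus

$$|\hat V^\mu(\emptyset)-V^\mu|\le6\eta N^{3/2}+\gamma\kappa N^2 .$$

Applying this to $\mu^*$ and $\hat\mu^*$, as in Lemma 4, proves the theorem. □

## Appendix D. Proof of Theorem 4

Let $S=A=\Theta=\{-1,+1\}$. The state never changes. The reward is $1$ if the action equals the state and $0$ otherwise. Every observation probability lies in $[(1-\theta)/2,(1+\theta)/2]$, where $\theta=\eta_0/\sqrt2$. Then

$$\eta^2=2\big(1-\sqrt{1-\theta^2}\big)\le\eta_0^2 .$$

The models below do not depend on the actions, so each policy guesses the state that it considers more likely. Since $N\ge2$, we have $\gamma^t\ge(1-1/N)^N\ge1/4$ for $t\le N$. We give one example for each term of the bound.

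*First example.* Let $p_0$ be uniform. The true model is $O(s,o)=(1+\theta so)/2$. The agent uses the single model $(1-\theta so)/2$, so $\kappa=0$.

The truly optimal policy follows the majority of the observations, and the agent does the opposite. The loss at time $t$ is therefore the total variation distance $v_t$ between the laws of $t$ observations under the two states. It is nondecreasing in $t$. For $t=2j+1$, differentiating the binomial tail in $\theta$ gives

$$v_t=t\binom{2j}j4^{-j}\int_0^\theta(1-x^2)^j\,\mathrm dx\ \ge\ \frac{\min\{1,\theta\sqrt t\}}{2\sqrt2}.$$

Here we used $\binom{2j}j4^{-j}\ge(2t)^{-1/2}$, and $(1-x^2)^j\ge1/2$ for $x\le t^{-1/2}$. The largest odd $t\le N$ satisfies $t\ge N/3$. Hence

$$\mathcal L\ge\gamma^tNv_t\ge\frac N{28}\min\{1,\eta_0\sqrt N\}. \tag{D.1}$$

*Second example.* Suppose $\kappa_0>0$, and put $\varphi=\kappa_0/2\le\theta$. In the true model and in the prediction model, observations are uniform in both states. After observing $o$, the agent updates with the admissible model that gives this $o$ the probability $(1+\varphi s)/2$ in state $s$.

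Whatever is observed, the mean $m$ of the agent's belief becomes $(m+\varphi)/(1+m\varphi)$. So $\operatorname{artanh}m$ increases by $\ell=\operatorname{artanh}\varphi\ge\kappa_0/2$ at every step. The drift at mean $m$ is

$$\frac{\varphi(1-m^2)}{2(1+m\varphi)}\le\varphi\le\kappa_0 .$$

Let $n=\lfloor N\rfloor\ge2$, so that $n-\frac12\ge N/2$. Give $p_0$ the mean $m_0=-\tanh((n-\frac12)\ell)$. From time $n$ on, the agent guesses $+1$. The correct belief remains $p_0$, so each such guess loses $|m_0|$. By concavity of $\tanh$ on $[0,\infty)$,

$$\mathcal L=\gamma^nN|m_0|\ge\frac N4\tanh\frac{\kappa_0N}4\ge\frac N{17}\min\{1,\kappa_0N\}. \tag{D.2}$$

For nonnegative $x$ and $y$, we have $\max\{x/28,\,y/17\}\ge(x+y)/45$. The better of (D.1) and (D.2) therefore proves the theorem. □

## References

[1] M.G. Azar, R. Munos, H.J. Kappen, Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model, Machine Learning 91 (2013) 325–349.

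[2] E. Caduri Kalif, V. Indelman, Online planning for continuous robust POMDPs with formal guarantees, arXiv:2612.05173, 2026.

[3] Y.E. Demirci, A.D. Kara, S. Yüksel, Sensitivity to information channel and model perturbations in partially observable stochastic control, arXiv:2508.10658, 2025.

[4] D.J. Foster, Y. Han, J. Qian, A. Rakhlin, Online estimation via offline estimation: An information-theoretic framework, arXiv:2404.10122, 2024.

[5] R. Givan, S.M. Leach, T. Dean, Bounded-parameter Markov decision processes, Artificial Intelligence 122 (2000) 71–109.

[6] H. Itoh, K. Nakamura, Partially observable Markov decision processes with imprecise parameters, Artificial Intelligence 171 (2007) 453–490.

[7] T.S. Jayram, Hellinger strikes back: A note on the multi-party information complexity of AND, in: Proceedings of APPROX-RANDOM, 2009.

[8] L.P. Kaelbling, M.L. Littman, A.R. Cassandra, Planning and acting in partially observable stochastic domains, Artificial Intelligence 101 (1998) 99–134.

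[9] E. Kamenica, M. Gentzkow, Bayesian persuasion, American Economic Review 101 (2011) 2590–2615.

[10] M. Kearns, S. Singh, Near-optimal reinforcement learning in polynomial time, Machine Learning 49 (2002) 209–232.

[11] B. Kraske, Q.H. Ho, F. Rossi, M. Lahijanian, Z. Sunberg, Robustness analysis of POMDP policies to observation perturbations, arXiv:2604.21256, 2026.

[12] I. Levi, On indeterminate probabilities, Journal of Philosophy 71 (1974) 391–418.

[13] S. Lobel, R. Parr, An optimal tightness bound for the simulation lemma, arXiv:2406.16249, 2024.

[14] A. Mastin, P. Jaillet, Loss bounds for uncertain transition probabilities in Markov decision processes, in: Proceedings of the IEEE Conference on Decision and Control, 2012.

[15] D.A. McAllester, S. Singh, Approximate planning for factored POMDPs using belief state simplification, in: Proceedings of UAI, 1999, pp. 409–416.

[16] Y. Ni, Z.-Q. Liu, Bounded-parameter partially observable Markov decision processes, in: Proceedings of ICAPS, 2008.

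[17] S. Ross, M. Izadi, M. Mercer, D. Buckeridge, Sensitivity analysis of POMDP value functions, in: Proceedings of ICMLA, 2009.

[18] J. Subramanian, A. Sinha, R. Seraj, A. Mahajan, Approximate information state for approximate planning and reinforcement learning in partially observed systems, Journal of Machine Learning Research 23 (2022).
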